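# What Wasserstein information criteria see of the unobserved prior: exact comparison of sensors and sharp dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein information criterion $U_p$ scores a Bayesian experiment by the expected cost of transporting the prior to the posterior. Suppose that the prior is Gaussian on a Hilbert space and that the data depend on the unknown through $r$ linear functionals. The expected information gain is then an $r$-dimensional quantity. The criterion $U_p$ is not, because optimal transport also moves the unobserved coordinates. We determine how these coordinates enter. For every $p$ and every likelihood, $U_p$ is an increasing functional of a single $r\times r$ matrix function, a compressed resolvent of the conditional prior covariance. The resulting order on sensors is decided by scalar linear–Gaussian experiments with one nuisance parameter. We deduce that $U_p$ is reproduced to accuracy $\varepsilon$ on an explicit subspace of dimension $O(r\log^2(1/\varepsilon))$, uniformly in the likelihood, the noise level, the prior spectrum and the ambient dimension. This rate is optimal for every $p$. For $p\ge2$ the optimal dimension is asymptotic to $r\log^2(1/\varepsilon)/(4\pi^2)$.

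## 1 Introduction

Bayesian optimal experimental design ranks experiments by how much they are expected to change our knowledge of an unknown $X$. Let $\mu$ be the prior and $\mu^Y$ the posterior given data $Y$. The expected information gain (EIG) measures the change by relative entropy, and the negative squared distance (NSD) criterion measures it by variance. Helin, Marzouk and Rojo-Garcia [12] introduced the criteria

$$U_p=\mathbb E\,W_p^p(\mu,\mu^Y),\qquad 1\le p<\infty, \tag{1.1}$$

which take account of the whole posterior and of the geometry of the parameter space. They showed that $U_p$ is well defined on Hilbert spaces and computed $U_2$ for linear–Gaussian models. Their non-Gaussian computations are in dimensions one and two.

In many inverse problems $X$ is a Gaussian random field, and the data are a noisy, possibly nonlinear response to a vector $\xi=AX$ of $r$ linear readings. Examples are linear problems with arbitrary noise, photon counting, one-bit measurements and phase retrieval. The EIG depends only on the joint law of $(\xi,Y)$, so the rest of the field can be discarded.

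This is false for $U_p$. The data leave the law of $X$ given $\xi$ unchanged, yet a transport plan can lower its cost by moving the unobserved coordinates together with the observed ones. We therefore ask:

*Which features of the unobserved part of the prior does $U_p$ respond to, and how many dimensions are needed to retain them?*

### 1.1 Our contribution

Write $X=B\xi+\zeta$, where $\zeta\sim\mathcal N(0,\Sigma)$ is independent of the normalized reading $\xi$. The answer is given by the $r\times r$ matrix function

$$D(t)=t\,B^*(\Sigma+t)^{-1}B,\qquad t>0,$$

which we call the *profile*.

- For every $p$ and every likelihood, $U_p$ depends on $(B,\Sigma)$ only through $D$, and it increases with $D$. Conversely, if one sensor is at least as good as another for $U_2$ in all scalar linear–Gaussian experiments with one nuisance parameter, then its profile is larger. The closed formula of [12] thus decides the comparison for all nonlinear experiments and all $p$ (Theorem 3.1).

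- The criterion is stable under uniform perturbations of the profile, with constants independent of the likelihood (Theorem 3.2).

- Projecting the unknown onto an explicit subspace of dimension at most $rk$ changes $U_2$ by at most a constant times $r\|C\|k^3e^{-2\pi\sqrt k}$, where $C$ is the prior covariance. The same subspace works for every $p$ and every likelihood, including noiseless and discontinuous ones. No decay rate of the prior spectrum is needed (Theorem 3.3). For $p\le 2$, Corollary 3.6 covers arbitrary forward maps.

- For $p\ge2$, no choice of subspace improves the exponent $2\pi\sqrt k$. For $p<2$, the order $\sqrt k$ cannot be improved (Theorem 3.4).

### 1.2 Literature overview

Kerrigan, Naesseth and Rainforth [13] obtain (1.1) as a limit of a broader family of transport criteria. Wu, Liang and Yang [19] extend the stability theory of [12] to integral probability metrics and use neural transport solvers in high dimension. Tarek [18] relates $U_2$ to alphabetic criteria through Gaussian posterior approximations.

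The closest work is by Baptista, Hosseini and Hsu [3]. They show that posteriors of our type can be reached from a Gaussian prior by finite-rank perturbations of the identity. They also show that the *optimal* perturbation typically has infinite rank, even for Gaussian targets. For Gaussian targets and $p=2$, the problem is a low-rank update of a matrix square root, and Krylov and low-rank approximations are known [4, 16]. Those methods rest on the closed formula. We are not aware of a comparison theorem or a reduction of the present kind for non-Gaussian posteriors or for $p\neq2$.

Likelihood-informed subspaces [6, 20] and lazy maps [5] approximate the posterior, but they do not aim to preserve the optimal transport cost. The spiked transport model [15] takes low-dimensional displacement as an assumption. Our distances are anisotropic versions of the Gaussian-smoothed distances of [11], where monotonicity in a scalar smoothing parameter was shown.

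Two of our tools come from other fields. For $r=1$, the profile is the quadratic $K$-functional of interpolation theory, and Lemma 3.7 is essentially Ameur's theorem that Hilbert couples are exact Calderón couples [1], [2, Thm. 2.1]. We need a matrix version and prove it by a separation argument. Our shifts are the tapered nodes of rational approximation, which go back to Newman [14] and Ganelius [8]. Lemmas 3.9 and 3.13 are variants of their estimates, proved here for completeness.

Section 2 introduces the profile and rewrites the linear–Gaussian formula. Section 3 states and proves the main results. Section 4 gives an algorithm and examples, and Section 5 lists what remains open.

## 2 Sensors, profiles and information criteria

### 2.1 The profile of a sensor

All Hilbert spaces are real and separable, and $\preceq$ is the order of quadratic forms. Let $X\sim\mu=\mathcal N(0,C)$ on $\mathcal X$. A *sensor* of order $r$ is a bounded linear map $A:\mathcal X\to\mathbb R^r$ with $ACA^*=I_r$. A *detector* is any Markov kernel $\kappa$ from $\mathbb R^r$ to a standard Borel space. The data are $Y\sim\kappa(\cdot\,|\,AX)$. The normalization of $A$ loses no generality, because a linear change of the readings can be absorbed into $\kappa$.

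Set $\xi=AX$, $B=CA^*$ and $\Sigma=C-BB^*$. Then $\xi\sim\gamma_r=\mathcal N(0,I_r)$, and $\zeta=X-B\xi\sim\mathcal N(0,\Sigma)$ is independent of $(\xi,Y)$. It is convenient to allow all pairs $(B,\Sigma)$.

**Definition 2.1.** A *lift* of order $r$ is a triple $\mathsf L=(\mathcal X,B,\Sigma)$, where $B:\mathbb R^r\to\mathcal X$ is linear and $\Sigma\succeq0$ is of trace class. It describes the unknown $X=B\xi+\zeta$, whose covariance is $C=BB^*+\Sigma$. For a probability measure $\beta$ on $\mathbb R^r$, let $\mathsf L\beta=(B_\sharp\beta)*\mathcal N(0,\Sigma)$. If $\beta^y$ is the law of $\xi$ given $Y=y$, then (1.1) becomes

$$U_p(\mathsf L)=U_p(\mathsf L;\kappa)=\mathbb E\,W_p^p(\mathsf L\gamma_r,\mathsf L\beta^Y).$$

Let $V\subset\mathcal X$ be a finite-dimensional subspace with orthogonal projection $P$. The projected unknown $PX$ has the lift $\mathsf L_V=(V,PB,P\Sigma|_V)$. We write

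$$U_p^V=\mathbb E\,W_p^p(P_\sharp\mu,P_\sharp\mu^Y)=U_p(\mathsf L_V).$$

Since $P$ is a contraction, $U_p^V\le U_p$. The direct sum $\mathsf L\oplus\mathsf N$ of two lifts describes two independent unknowns whose readings enter a common detector.

**Definition 2.2.** The *profile* of $\mathsf L$ is $D(t)=tB^*(\Sigma+t)^{-1}B$, $t>0$.

Completing squares gives, for $v\in\mathbb R^r$ and any factorization $\Sigma=LL^*$,

$$\langle v,D(t)v\rangle=\min_z\big\{\|Bv+Lz\|^2+t\|z\|^2\big\}, \tag{2.1}$$

$$\langle v,D(t)v\rangle=t\max_{x\in\mathcal X}\big\{2\langle Bv,x\rangle-\langle(\Sigma+t)x,x\rangle\big\}. \tag{2.2}$$

By (2.1), the profile is the cost of shifting the reading by $v$ when the unobserved coordinates may compensate at price $t$. The profile $D_V$ of $\mathsf L_V$ is obtained by restricting (2.2) to $x\in V$. In particular $D_V\preceq D$.

The identity

$$(\Sigma+t)^{-1}B=(C+t)^{-1}B\,\big(I+D(t)/t\big) \tag{2.3}$$

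shows that

$$F(t):=B^*(C+t)^{-1}B=I-\big(I+D(t)/t\big)^{-1}.$$

Hence, for two lifts, $D_0(t)\preceq D_1(t)$ if and only if $F_0(t)\preceq F_1(t)$.

The EIG of a sensor does not depend on its profile. The variance reduction measured by the NSD is $\operatorname{Tr}(B^*B\operatorname{Cov}(\mathbb E[\xi|Y]))$, which involves only $D(\infty)=B^*B$.

### 2.2 Linear–Gaussian detectors

For $\omega>0$ let $h(\omega)=B^*C(C^2+\omega^2)^{-1}B$. Since $BB^*\preceq C$, we have $0\preceq h\preceq I$ and $\operatorname{ran}B\perp\ker C$. The spectral theorem then gives

$$\frac2\pi\int_0^\infty h(\omega)\,d\omega=B^*B,\qquad \frac2\pi\int_0^\infty\frac{h(\omega)}{\omega^2+t^2}\,d\omega=\frac{F(t)}t. \tag{2.4}$$

**Lemma 2.3.** *Let $O$ be an $r\times d$ matrix with orthonormal columns and let $0<s<1$. If $Y=O^\top\xi+\mathcal E$ with independent noise $\mathcal E\sim\mathcal N(0,(s^{-1}-1)I_d)$, then*

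$$U_2=-\frac2\pi\int_0^\infty\log\det\big(I-s\,O^\top h(\omega)O\big)\,d\omega .$$

*Proof.* The posterior covariance is $C_{\rm post}=C-sBOO^\top B^*$, and the posterior mean has second moment $\operatorname{Tr}(C-C_{\rm post})$. As in [12, Thm. 2.7], Gelbrich's formula [9] for the distance between Gaussian measures gives $U_2=2\operatorname{Tr}C-2\operatorname{Tr}M$, where

$$M^2=C^{1/2}C_{\rm post}C^{1/2}=C^2-sGG^*,\qquad G=C^{1/2}BO.$$

Every positive trace class operator $M$ satisfies $\operatorname{Tr}M=\frac1\pi\int_0^\infty\log\det(I+M^2/\omega^2)\,d\omega$. The claim follows from

$$\det(I+M^2/\omega^2)=\det(I+C^2/\omega^2)\,\det\big(I-sG^*(C^2+\omega^2)^{-1}G\big).\qquad\square$$

## 3 Comparison and dimension reduction

To treat all $p$ at once, we set

$$\vartheta=\min\{1,2/p\},\qquad q=p\vartheta/2=\min\{p/2,1\}.$$

Both exponents equal one when $p=2$.

**Comparison of sensors.** The first result identifies the order that the Wasserstein criteria put on sensors.

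**Theorem 3.1.** *For two lifts $\mathsf L_0,\mathsf L_1$ of order $r$, the following are equivalent.*

*(i) $D_0(t)\preceq D_1(t)$ for all $t>0$.*

*(ii) There is a linear map $R:\mathcal X_1\to\mathcal X_0$ with $\|R\|\le1$, $RB_1=B_0$ and $R\Sigma_1R^*\preceq\Sigma_0$.*

*(iii) $U_p(\mathsf L_0\oplus\mathsf N;\kappa)\le U_p(\mathsf L_1\oplus\mathsf N;\kappa)$ for every $p\in[1,\infty)$, every lift $\mathsf N$ (possibly absent) and every detector $\kappa$.*

*(iv) The inequality in (iii) holds for $p=2$, for the scalar lifts $\mathsf N=(\mathbb R,\sqrt c,0)$ with $c>0$, and for the detectors of Lemma 2.3 with $d=1$.*

**Theorem 3.2.** *For two lifts of order $r$, every $p$ and every detector,*

$$\big|U_p(\mathsf L_0)^\vartheta-U_p(\mathsf L_1)^\vartheta\big|\le\Big(4(r+p)\sup_{t>0}\|D_0(t)-D_1(t)\|\Big)^q .$$

The two priors need not be close, and they need not live on the same space.

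**Dimension reduction.** For an integer $n\ge4$, put $l=\lceil3\sqrt n\,\rceil$ and $k=n+l$. Define the rational Krylov space

$$V=\sum_{j=1}^n\operatorname{ran}\big((C+t_j)^{-1}B\big)+\sum_{i=0}^{l-1}\operatorname{ran}(C^iB),\qquad t_j=\|C\|\,n\,e^{2\pi(\sqrt j-\sqrt n)} . \tag{3.1}$$

Its dimension is at most $rk$. It depends neither on $p$ nor on the detector.

**Theorem 3.3.** *There is a universal constant $K$ such that, for every lift of order $r$, every $p\in[1,\infty)$ and every detector, the space (3.1) satisfies*

$$0\le U_p^\vartheta-(U_p^V)^\vartheta\le\Big(Kp\,r\|C\|\,k^3e^{-2\pi\sqrt k}\Big)^q .$$

**Theorem 3.4.** *Let $k,r\ge1$ and $\delta_k=\frac1{16}(k+1)^{-4}e^{-2\pi\sqrt k}$. There are a Gaussian prior on $\mathbb R^{r(k+1)}$ with $\|C\|\le1$ and a sensor $A$ of order $r$ with the following property. If $Y=AX+\mathcal E$ with $\mathcal E\sim\mathcal N(0,I_r)$, then every subspace $V$ with $\dim V\le rk$ satisfies*

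*(i) $U_2-U_2^V\ge r\delta_k$;*

*(ii) $U_p^\vartheta-(U_p^V)^\vartheta\ge r^q\delta_k/8$ for $p\in[1,\infty)$, provided that $r\ge r_0(k,p)$.*

Let $k_p(\varepsilon)$ be the least $k$ such that every Gaussian prior and every sensor, of any order $r$, admit a subspace of dimension at most $rk$ with

$$U_p^\vartheta-(U_p^V)^\vartheta\le\varepsilon\,(r\|C\|)^q\quad\text{for all detectors.}$$

Solving the bounds of Theorems 3.3 and 3.4 for $k$ gives the following.

**Corollary 3.5.** *As $\varepsilon\to0$,*

$$\frac{1-o(1)}{4\pi^2}\log^2\frac1\varepsilon\ \le\ k_p(\varepsilon)\ \le\ \frac{1+o(1)}{4\pi^2q^2}\log^2\frac1\varepsilon .$$

*The two sides are asymptotically equal for $p\ge2$. For $p=2$, the same holds with $r$ fixed.*

**General forward maps.** A set of readings that captures the EIG also captures the Wasserstein criterion, once it is enlarged as in (3.1).

**Corollary 3.6.** *Let $Y$ be an arbitrary observation of $X\sim\mathcal N(0,C)$, let $A$ be any sensor, and let $V$ be given by (3.1). For $1\le p\le2$,*

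$$0\le U_p^{1/p}-(U_p^V)^{1/p}\le\|C\|^{1/2}\Big[\big(2Krk^3e^{-2\pi\sqrt k}\big)^{1/2}+\big(8\,I(X;Y\,|\,AX)\big)^{1/2}\Big].$$

The conditional mutual information $I(X;Y\,|\,AX)$ is the part of the EIG that $AX$ misses. If $Y=\mathcal G(X)+\mathcal E$ with $\mathcal E\sim\mathcal N(0,\Gamma)$, it is at most $\frac12\mathbb E\|\Gamma^{-1/2}(\mathcal G(X)-g(AX))\|^2$ for every measurable $g$.

Section 3.1 contains two lemmas used throughout. Sections 3.2, 3.3 and 3.4 treat the comparison, the reduction and the lower bound.

### 3.1 Basic properties

**Lemma 3.7.** *Condition (i) of Theorem 3.1 implies condition (ii). Condition (ii) implies*

$$W_p(\mathsf L_0\alpha,\mathsf L_0\beta)\le W_p(\mathsf L_1\alpha,\mathsf L_1\beta)\quad\text{for all }\alpha,\beta\in\mathcal P_p(\mathbb R^r). \tag{3.2}$$

*Proof.* Assume (i). We construct $R^*$. Fix a finite-dimensional subspace $E\subset\mathcal X_0$ with orthogonal projection $P_E$. Let $\mathcal K$ be the set of triples

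$$(B_1^*S,\,H,\,H'),\qquad S:E\to\mathcal X_1\text{ linear},\quad H\succeq S^*S,\quad H'\succeq S^*\Sigma_1S,$$

where $H,H'$ are symmetric operators on $E$. This is a subset of a finite-dimensional space. It is convex because $x\mapsto\|x\|^2$ and $x\mapsto\langle\Sigma_1x,x\rangle$ are convex. It is closed because these functions are weakly lower semicontinuous and a bound on $H$ bounds $S$.

We claim that $\mathcal K$ contains $\mathbf k_0=(B_0^*|_E,\,I_E,\,P_E\Sigma_0|_E)$. Otherwise there is a linear functional

$$\ell(G,H,H')=2\operatorname{Tr}(ZG)-\operatorname{Tr}(MH)-\operatorname{Tr}(NH'),$$

with $M,N$ symmetric, such that $\sup_{\mathcal K}\ell<\ell(\mathbf k_0)$. Finiteness of the supremum forces $M,N\succeq0$. Since $H,H'\succeq0$ on $\mathcal K$, adding a small multiple of the identity to $M$ and $N$ preserves the strict inequality. We may therefore assume that both are positive definite.

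Diagonalizing $N^{-1/2}MN^{-1/2}$ gives a basis $(e_i)$ of $E$ and numbers $\tau_i>0$ with $N=\sum e_ie_i^*$ and $M=\sum\tau_ie_ie_i^*$. Write $Z=\sum e_iv_i^\top$ with $v_i\in\mathbb R^r$. Then

$$\ell(G,H,H')=\sum_i\big[2\langle v_i,Ge_i\rangle-\langle(H'+\tau_iH)e_i,e_i\rangle\big].$$

Define $S$ by $Se_i=(\Sigma_1+\tau_i)^{-1}B_1v_i$. By (i) and (2.2),

$$\ell(B_1^*S,S^*S,S^*\Sigma_1S)=\sum_i\frac{\langle v_i,D_1(\tau_i)v_i\rangle}{\tau_i}\ge\sum_i\frac{\langle v_i,D_0(\tau_i)v_i\rangle}{\tau_i}\ge\ell(\mathbf k_0).$$

This contradiction proves the claim.

Take increasing subspaces $E_m$ with dense union, and let $S_m$ be the maps given by the claim. A subsequence of the contractions $S_mP_{E_m}$ converges in the weak operator topology to some $S$. For $e\in\bigcup E_m$, and hence for all $e\in\mathcal X_0$,

$$B_1^*Se=B_0^*e,\qquad\|Se\|\le\|e\|,\qquad\langle\Sigma_1Se,Se\rangle\le\langle\Sigma_0e,e\rangle .$$

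Thus $R=S^*$ satisfies (ii).

Now assume (ii). Then $\mathsf L_0\beta=(R_\sharp\mathsf L_1\beta)*\mathcal N(0,\Sigma_0-R\Sigma_1R^*)$ for every $\beta$. Neither a contraction nor a common convolution increases $W_p$, which proves (3.2). $\square$

We shall use the following bound for a centred Gaussian vector $g$ with covariance $\Lambda$:

$$(\mathbb E\|g\|^p)^{2/p}\le\operatorname{Tr}\Lambda+p\|\Lambda\|. \tag{3.3}$$

Indeed, integration by parts gives $\mathbb E\|g\|^{2j+2}\le(\operatorname{Tr}\Lambda+2j\|\Lambda\|)\,\mathbb E\|g\|^{2j}$. Iterating up to the exponent $2\lceil p/2\rceil$ and applying Jensen's inequality yields (3.3).

The next lemma turns approximate inequalities between profiles into inequalities between criteria. The shift in case (b) means that a finite-dimensional lift does not have to match the profile near $t=0$.

**Lemma 3.8.** *Let $\tau>0$ and assume one of the following:*

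*(a) $D_0(t)\preceq D_1(t)+\tau I$ for all $t>0$, and $m=0$;*

*(b) $D_0(t)\preceq D_1(t+\tau)+\tau I$ for all $t>0$, and $m=\dim\mathcal X_1<\infty$.*

*Then, for every detector,*

$$U_p(\mathsf L_0)^\vartheta\le U_p(\mathsf L_1)^\vartheta+\big(4\tau(r+m+p)\big)^q .$$

*Proof.* Let $X_1=B_1\xi+\zeta$. In case (a) put $w=\xi$. In case (b) write $\zeta=\Sigma_1^{1/2}z$, with $z\sim\gamma_m$ independent of $(\xi,Y)$, and put $w=(\xi,z)$. In both cases $w\sim\gamma_{r+m}$.

The augmented unknown $\widetilde X=(X_1,\sqrt\tau\,w)$ defines a lift $\widetilde{\mathsf L}$. By (2.1), its profile is exactly the right-hand side of the hypothesis. Lemma 3.7 gives $U_p(\mathsf L_0)\le U_p(\widetilde{\mathsf L})$.

Fix $y$ and take an optimal coupling $(X_1,X_1')$ of $\mathsf L_1\gamma_r$ and $\mathsf L_1\beta^y$. By gluing, it extends to a coupling $(\widetilde X,\widetilde X')$ of $\widetilde{\mathsf L}\gamma_r$ and $\widetilde{\mathsf L}\beta^y$, and

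$$\|\widetilde X-\widetilde X'\|^2=\|X_1-X_1'\|^2+\tau\|w-w'\|^2 .$$

The functional $Z\mapsto(\mathbb EZ^{p/2})^\vartheta$ is subadditive on nonnegative random variables. Therefore

$$W_p^{p\vartheta}(\widetilde{\mathsf L}\gamma_r,\widetilde{\mathsf L}\beta^y)\le W_p^{p\vartheta}(\mathsf L_1\gamma_r,\mathsf L_1\beta^y)+e(y)^\vartheta,$$

where $e(y)=\tau^{p/2}2^{p-1}\big(\mathbb E\|w\|^p+\mathbb E[\|w\|^p\,|\,Y=y]\big)$. Take the $L^{1/\vartheta}$ norm in $y$. The tower property and (3.3) give

$$\mathbb Ee(Y)=(4\tau)^{p/2}\,\mathbb E\|w\|^p\le\big(4\tau(r+m+p)\big)^{p/2},$$

whatever the detector. This proves the claim. $\square$

### 3.2 Proofs for the comparison of sensors

*Proof of Theorem 3.1.* Lemma 3.7 gives (i)⇒(ii). Applied with $R\oplus I$, it also gives (ii)⇒(iii). The implication (iii)⇒(iv) is trivial.

Assume (iv). Fix a unit vector $v\in\mathbb R^r$ and numbers $c>t>0$, and put $s=1-t^2/c^2$. For $\delta\in[0,1]$, apply Lemma 2.3 with the unit vector $O=(\sqrt\delta\,v,\sqrt{1-\delta})$. This gives

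$$U_2(\mathsf L_i\oplus\mathsf N)=-\frac2\pi\int_0^\infty\log\Big(1-s\delta\langle v,h_i(\omega)v\rangle-s(1-\delta)\frac{c^2}{c^2+\omega^2}\Big)d\omega .$$

The values for $i=0,1$ agree at $\delta=0$, so by (iv) their derivatives at $\delta=0$ are ordered. We may differentiate under the integral, because the argument of the logarithm is at least $1-s$ and the $h_i$ are integrable. We have

$$\Big(1-\frac{sc^2}{c^2+\omega^2}\Big)^{-1}=1+\frac{c^2-t^2}{\omega^2+t^2},$$

so (2.4) yields

$$\|B_1v\|^2-\|B_0v\|^2+\frac{c^2-t^2}{t}\,\big\langle v,(F_1(t)-F_0(t))v\big\rangle\ge0 .$$

Letting $c\to\infty$ shows that $F_0(t)\preceq F_1(t)$, which is (i). $\square$

*Proof of Theorem 3.2.* Apply Lemma 3.8(a) in both directions, and let $\tau$ decrease to $\sup_t\|D_0(t)-D_1(t)\|$. $\square$

### 3.3 Proofs for the dimension reduction

By scaling we may assume that $\|C\|=1$. Then $0\preceq\Sigma\preceq I$ and $B^*B\preceq I$. Put $a_j=\sqrt n\,e^{\pi(\sqrt j-\sqrt n)}$ for $0\le j\le n$, so that $t_j=a_j^2$, and let

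$$b(x)=\prod_{j=1}^n\frac{a_j-x}{a_j+x},\qquad\eta=6e^4\,n\,e^{-\pi\sqrt n},\qquad\tau=(100\,\eta)^2 .$$

We also use the even function $g(y)=\log\coth(|y|/2)=\log\big(1+2/(e^{|y|}-1)\big)$. For $a,x>0$ it satisfies

$$\log\Big|\frac{a-x}{a+x}\Big|=-g\big(\log(a/x)\big),\qquad\int_{\mathbb R}g(y)\,dy=\frac{\pi^2}2 . \tag{3.4}$$

**Lemma 3.9.** *For $0<x\le1$ we have $x|b(x)|\le\eta$.*

*Proof.* Write $x=\sqrt n\,e^{\pi(\alpha-\sqrt n)}$, so that $\alpha<\sqrt n$. If $\alpha\le0$, then $x\le\eta$ and the claim follows from $|b(x)|\le1$.

Let $\alpha>0$, $\phi(s)=g(\pi(\sqrt s-\alpha))$ and $j_0=\lfloor\alpha^2\rfloor\le n-1$. The function $\phi$ increases on $[0,\alpha^2)$ and decreases on $(\alpha^2,\infty)$. Hence

$$-\log|b(x)|=\sum_{j=1}^n\phi(j)\ge\int_0^\infty\phi-\int_{j_0}^{j_0+1}\phi-\int_n^\infty\phi .$$

For the first integral, substitute $s=w^2$ and add the negative contribution of $w<0$:

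$$\int_0^\infty\phi\ge\int_{\mathbb R}2w\,g(\pi(w-\alpha))\,dw=\pi\alpha .$$

On $[j_0,j_0+1]$ we have $|\sqrt s-\alpha|\ge|s-\alpha^2|/(2\sqrt n)$. Since $g(y)\le\log(1+2/|y|)$, this gives $\phi(s)\le\log(3\sqrt n/|s-\alpha^2|)$. The second integral is therefore at most $\log(6e\sqrt n)$.

For $s\ge n$, the number $y=\pi(\sqrt s-\alpha)$ satisfies $e^y\ge\sqrt n\,e^{\pi(\sqrt s-\sqrt n)}\ge2$, and so $g(y)\le4e^{-y}$. The third integral is at most

$$\frac4{\sqrt n}\int_0^\infty2(\sqrt n+w)e^{-\pi w}\,dw=\frac8\pi+\frac8{\pi^2\sqrt n}<3 .$$

Altogether $|b(x)|\le6e^4\sqrt n\,e^{-\pi\alpha}$, which is the claim. $\square$

**Proposition 3.10.** *For the space (3.1), $D(t)\preceq D_V(t+\tau)+\tau I$ for all $t>0$.*

*Proof.* Let $u=t+\tau$. Call a function $\rho$ *admissible* if $(1-\rho(\lambda))/(\lambda+u)$ is a linear combination of the functions $(\lambda+t_j)^{-1}$, $1\le j\le n$, and $\lambda^i$, $0\le i<l$.

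The space $V$ contains $\operatorname{ran}((\Sigma+t_j)^{-1}B)$ by (2.3). It contains $\operatorname{ran}(\Sigma^iB)$ for $i<l$, because $\Sigma=C-BB^*$. For admissible $\rho$ we may therefore insert $x=(\Sigma+u)^{-1}(I-\rho(\Sigma))Bv\in V$ into formula (2.2) for $D_V(u)$. This gives

$$D(u)-D_V(u)\preceq B^*\,u(\Sigma+u)^{-1}\rho(\Sigma)^2\,B . \tag{3.5}$$

*Case $u\ge1$.* The polynomial $\rho(\lambda)=\big(\frac{1-2\lambda}{1+2u}\big)^l$ equals one at $-u$, so it is admissible. On $[0,1]$ it satisfies $\rho^2\le9^{-l}\le e^{-2\pi\sqrt n}\le\tau$. By (3.5), $D(t)\preceq D(u)\preceq D_V(u)+\tau I$.

*Case $u<1$.* It suffices to find an admissible $\rho$ with

$$\rho(\lambda)^2\le\frac\tau u\cdot\frac\lambda{\lambda+u}\qquad(\lambda\ge0). \tag{3.6}$$

Indeed, we then have

$$\frac{u\,\rho(\lambda)^2}{\lambda+u}\le\frac{\tau\lambda}{(\lambda+u)(\lambda+t)}=\frac u{\lambda+u}-\frac t{\lambda+t}.$$

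So the right-hand side of (3.5) is at most $D(u)-D(t)$, and $D(t)\preceq D_V(u)$.

If $u$ is one of the $t_j$, take $\rho=0$. Otherwise let $x=\sqrt u>\sqrt\tau\ge a_0$, and let $a_*$ be the smallest of the numbers $a_1,\dots,a_n$ that exceeds $x$. Since $a_j/a_{j-1}\le e^\pi<24$, we have $x<a_*\le24x$. Put

$$f(z)=\frac z{a_*-z}\,b(z).$$

This is a real polynomial of degree $n$ divided by $\prod_{j=1}^n(a_j+z)$. Hence $f(z)+f(-z)=Q(-z^2)$, where $Q(\lambda)$ is a real polynomial of degree at most $n$ divided by $\prod_{j=1}^n(\lambda+t_j)$. Since $|b|=1$ on the imaginary axis,

$$Q(\lambda)^2\le\frac{4\lambda}{\lambda+a_*^2}\le\frac{4\lambda}{\lambda+u}\qquad(\lambda\ge0).$$

On the other hand, $|f(x)|\le1\le x/\sqrt\tau$, and Lemma 3.9 gives

$$|f(-x)|=\frac x{(a_*+x)\,|b(x)|}\ge\frac x{25\,\eta}=\frac{4x}{\sqrt\tau}.$$

Thus $|Q(-u)|\ge3\sqrt{u/\tau}$, and $\rho=Q/Q(-u)$ satisfies (3.6). Finally, $(1-\rho(\lambda))/(\lambda+u)$ vanishes at infinity and has at most simple poles at the points $-t_j$ and no others. So $\rho$ is admissible. $\square$

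*Proof of Theorem 3.3.* By Proposition 3.10, Lemma 3.8(b) applies with $\mathsf L_0=\mathsf L$, $\mathsf L_1=\mathsf L_V$ and $m\le rk$. We have $r+m+p\le3prk$. Moreover $n\le k\le(\sqrt n+\frac32)^2$, so $\tau$ is at most a universal multiple of $k^2e^{-2\pi\sqrt k}$. $\square$

**Remark 3.11.** The argument also applies to a single data set, and to a prior that is itself an earlier posterior. Let $\|C\|=1$ and let $\alpha,\beta\in\mathcal P_2(\mathbb R^r)$ have second moments $M_2(\alpha),M_2(\beta)$. Then the same proof gives a coupling of $\mathsf L\alpha$ and $\mathsf L\beta$ of quadratic cost at most

$$W_2^2(\mathsf L_V\alpha,\mathsf L_V\beta)+2\tau\big(M_2(\alpha)+M_2(\beta)+2rk\big).$$

Its displacement $R(\widetilde X-\widetilde X')$ is a fixed linear function of $w-w'$. So, although optimal maps typically have infinite rank [3], one subspace of dimension at most $r(k+1)$ contains the displacements of nearly optimal plans for all pairs $\alpha,\beta$ with bounded second moments.

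*Proof of Corollary 3.6.* Let $\beta^y$ be the law of $\xi=AX$ given $Y=y$, and let $\hat\mu^y=\mathsf L\beta^y$. These are the posteriors for the detector $\kappa=\operatorname{Law}(Y\,|\,\xi)$, under which $Y$ keeps its marginal law. Denote the corresponding criteria by $\hat U_p$ and $\hat U_p^V$.

Talagrand's inequality [17], [7] states that $W_2^2(\nu,\mathcal N(0,\Sigma))\le2\|\Sigma\|\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,\Sigma))$. Couple $\mu^y$ and $\hat\mu^y$ with the same value of $\xi$, and apply the inequality to the law of $\zeta$ given $(\xi,Y)$. This gives

$$\mathbb E\,W_2^2(\mu^Y,\hat\mu^Y)\le2\|C\|\,I(X;Y\,|\,AX)=:\Delta^2 .$$

By the triangle inequality, both $|U_p^{1/p}-\hat U_p^{1/p}|$ and $|(U_p^V)^{1/p}-(\hat U_p^V)^{1/p}|$ are at most $\Delta$. Finally $\hat U_p^{1/p}-(\hat U_p^V)^{1/p}\le(\hat U_p-\hat U_p^V)^{1/p}$, and Theorem 3.3 bounds the last term. $\square$

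### 3.4 Proofs for the lower bound

Let $H^2$ be the Hardy space of the right half-plane, with $\|f\|_{H^2}^2=\frac1{2\pi}\int_{\mathbb R}|f(i\omega)|^2d\omega$. Its reproducing kernel at $\lambda>0$ is $(z+\lambda)^{-1}$. For matrix functions we sum the squared norms of the entries. The first lemma bounds the loss in $U_2$ from below by an error of rational approximation.

**Lemma 3.12.** *Let $\mathsf L_0,\mathsf L_1$ be finite-dimensional lifts with invertible covariances $C_0,C_1$ and with $D_0\preceq D_1$. For the detector $Y=\xi+\mathcal E$, $\mathcal E\sim\mathcal N(0,I_r)$,*

$$U_2(\mathsf L_1)-U_2(\mathsf L_0)\ge\tfrac18\|F_1-F_0\|_{H^2}^2 .$$

*Proof.* We use Lemma 2.3 with $O=I$ and $s=1/2$. On the set $0\preceq h\preceq I$, the function $\Psi(h)=-\log\det(I-sh)$ has Hessian at least $s^2$ in the Frobenius norm. Hence

$$\Psi(h_1)-\Psi(h_0)\ge s\operatorname{Tr}\big[(I-sh_0)^{-1}(h_1-h_0)\big]+\frac{s^2}2\|h_1-h_0\|_{\rm F}^2 . \tag{3.7}$$

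Let $G=C_0^{1/2}B_0$ and $M^2=C_0^2-sGG^*\succ0$. The Woodbury identity gives

$$(I-sh_0(\omega))^{-1}=I+sG^*(M^2+\omega^2)^{-1}G=I+\sum_j\frac{N_j}{\omega^2+m_j^2},$$

with $N_j\succeq0$ and $m_j>0$. By (2.4), applying $\frac2\pi\int_0^\infty d\omega$ to the trace in (3.7) yields

$$\operatorname{Tr}\big(D_1(\infty)-D_0(\infty)\big)+\sum_jm_j^{-1}\operatorname{Tr}\big[N_j(F_1(m_j)-F_0(m_j))\big]\ge0 .$$

For the quadratic term, write $F_1-F_0=\sum_j\Gamma_j/(z+\theta_j)$ with $\theta_j>0$. Then $h_1-h_0=\sum_j\Gamma_j\theta_j/(\theta_j^2+\omega^2)$. Since

$$\frac2\pi\int_0^\infty\frac{\theta\theta'\,d\omega}{(\theta^2+\omega^2)(\theta'^2+\omega^2)}=\frac1{\theta+\theta'}=\Big\langle\frac1{z+\theta},\frac1{z+\theta'}\Big\rangle_{H^2},$$

we obtain $\frac2\pi\int_0^\infty\|h_1-h_0\|_{\rm F}^2\,d\omega=\|F_1-F_0\|_{H^2}^2$. $\square$

**Lemma 3.13.** *There are distinct $\lambda_0,\dots,\lambda_k\in(0,1]$ such that the products $b_i(z)=\prod_{j\ne i}\frac{z-\lambda_j}{z+\lambda_j}$ satisfy $\lambda_i\,b_i(\lambda_i)^4\ge e^{-2\pi\sqrt k}$ for all $i$.*

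*Proof.* Choose the points to maximize

$$\prod_i\lambda_i^{1/4}\prod_{i<j}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}$$

over $(0,1]^{k+1}$. The maximum is positive, and it is attained because the product tends to zero when some $\lambda_i$ does. Then $\lambda_i$ maximizes $x^{1/4}|b_i(x)|$ on $(0,1]$.

Average the logarithm of this function over $x=e^{-y}$, $0\le y\le T$. By (3.4), the average is at least $-T/8-k\pi^2/(2T)$. For $T=2\pi\sqrt k$ this equals $-\pi\sqrt k/2$. $\square$

*Proof of Theorem 3.4.* Let $X=(X_0,\dots,X_k)$ with independent $X_i\sim\mathcal N(0,\lambda_iI_r)$, and let $AX=(k+1)^{-1/2}\sum_i\lambda_i^{-1/2}X_i$. Then

$$F(z)=\frac1{k+1}\sum_{i=0}^k\frac{\lambda_i}{z+\lambda_i}\,I_r .$$

*Claim (i).* We use a rank argument of the kind familiar from Hankel-norm model reduction [10]. The functions

$$\chi_{ij}(z)=\frac{\sqrt{2\lambda_i}}{z+\lambda_i}\,b_i(z)\,b_j(z)$$

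have norm one in $H^2$. For an $r\times r$ matrix function $G$, let $\mathcal H(G)$ be the block matrix with blocks $\langle\chi_{ij},G\rangle_{H^2}$, $0\le i,j\le k$, where the pairing is taken entrywise. By the Cauchy–Schwarz inequality, $\|\mathcal H(G)\|_{\rm F}\le(k+1)\|G\|_{H^2}$.

Since $\chi_{ij}(\lambda_m)=0$ unless $i=j=m$, the matrix $\mathcal H(F)$ is diagonal. Each of its $r(k+1)$ diagonal entries has a square of the form

$$\frac{\lambda_i\,b_i(\lambda_i)^4}{2(k+1)^2}\ge\frac{e^{-2\pi\sqrt k}}{2(k+1)^2}.$$

The function $F_V$ of the lift $\mathsf L_V$ is a sum of $\dim V$ terms $vv^\top/(z+\theta)$ with $\theta>0$. Each term contributes a matrix of rank at most one to $\mathcal H(F_V)$, because $\chi_{ij}(\theta)$ is a function of $i$ times a function of $j$. So $\mathcal H(F_V)$ has rank at most $rk$. The Eckart–Young theorem gives

$$(k+1)^2\|F-F_V\|_{H^2}^2\ge\|\mathcal H(F)-\mathcal H(F_V)\|_{\rm F}^2\ge\frac{r\,e^{-2\pi\sqrt k}}{2(k+1)^2}.$$

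Since $D_V\preceq D$, Lemma 3.12 proves (i).

*Claim (ii).* We first show that, for fixed $k,p$ and uniformly in $V$,

$$U_p^{2/p}\ge U_2-o(r),\qquad(U_p^V)^{2/p}\le U_2^V+4p\qquad(r\to\infty). \tag{3.8}$$

The $W_2$-optimal map from $P_\sharp\mu$ to $P_\sharp\mu^y$ has the form $x\mapsto m(y)+Tx$, with $m$ linear and $T$ independent of $y$. Let $Z\sim P_\sharp\mu$ be independent of $Y$. The displacement $m(Y)+TZ-Z$ is centred Gaussian, and its covariance has trace $U_2^V$. This covariance has norm at most $4$, since the displacement is a difference of two vectors with law $P_\sharp\mu$. The second inequality in (3.8) now follows from (3.3).

For the first inequality, note that the experiment consists of $r$ independent copies of the one with $r=1$. Thus $U_2=ru$, where $u$ is the value for one copy. For that copy, the Kantorovich potentials $\varphi_y(x)$ and $\psi_y(x')$ of the quadratic cost can be chosen as quadratic polynomials in $(x,y)$ and $(x',y)$. Let $\bar\varphi$ be the mean of $\varphi_y$ under the prior and $\bar\psi$ the mean of $\psi_y$ under the posterior, both averaged over $y$. Then $\bar\varphi+\bar\psi=u$.

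Let $\Phi_y$ and $\Psi_y$ be the sums of the potentials over the $r$ copies. From $\|x-x'\|^2\ge\Phi_y(x)+\Psi_y(x')$ we get

$$\|x-x'\|\ge\sqrt{ru}-|\Phi_y(x)-r\bar\varphi|^{1/2}-|\Psi_y(x')-r\bar\psi|^{1/2}.$$

Integrate against any coupling of $\mu$ and $\mu^y$, and then over $y$. The last two terms do not depend on the coupling, and each involves a centred sum of $r$ independent, identically distributed variables of finite variance. Hence $U_1\ge\sqrt{ru}-O(r^{1/4})$. Since $U_p^{2/p}\ge U_1^2$, this proves (3.8).

By (i) and (3.8), $U_p^{2/p}-(U_p^V)^{2/p}\ge r\delta_k/2$ for large $r$. This proves (ii) for $p\ge2$.

Let $p<2$. Coupling independent readings with a common $\zeta$ gives $U_p^{2/p}\le U_2\le2\operatorname{Tr}B^*B\le2r$. By concavity of $x\mapsto x^{p/2}$,

$$U_p-U_p^V\ge\frac p2\,(2r)^{p/2-1}\,\frac{r\delta_k}2\ge\frac{r^{p/2}\delta_k}8 .\qquad\square$$

## 4 Algorithm and examples

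### 4.1 Evaluating the criterion

Theorem 3.3 leads to the following procedure for each candidate design.

1. Compute an orthonormal basis of the space (3.1). If $C$ is the inverse of an elliptic operator $\mathcal A$, then $(C+t_j)^{-1}B=(I+t_j\mathcal A)^{-1}A^*$. The basis then costs $rk$ elliptic solves and no likelihood evaluations.
2. Form $PB$ and $P\Sigma|_V$. Joint samples of $(PX,Y)$ can now be drawn without simulating the field.
3. Solve the transport problem between the projected prior and posterior, in dimension at most $rk$.

The reduced value is always a lower bound. If it is within $\varepsilon$ of $U_p$ for every design, then a maximizer of the reduced criterion is $\varepsilon$-optimal for $U_p$.

Truncating the Karhunen–Loève expansion has no comparable guarantee. If $m$ modes are kept, a noiseless measurement of the next mode loses $2\lambda_{m+1}(C)$ in $U_2$. For Matérn priors this decays only algebraically in $m$.

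The constant $K$ from our proof is large, and we have not run numerical experiments. Lemma 3.8(b) gives an a posteriori bound that avoids $K$. For any $V$, every $\tau$ with $D(t)\preceq D_V(t+\tau)+\tau I$ for all $t>0$ certifies

$$0\le U_2-U_2^V\le4\tau(r+\dim V+2).$$

### 4.2 Ranking single sensors

Let $r=1$ and let $(\lambda_i,e_i)$ be the eigenpairs of $C$. The probability measure $\sigma=\sum_i\lambda_i(Ae_i)^2\,\delta_{\lambda_i}$ records how the variance of the reading is distributed over the prior spectrum. We have

$$F(t)=\int\frac\lambda{\lambda+t}\,\sigma(d\lambda),\qquad D(\infty)=\int\lambda\,\sigma(d\lambda).$$

**Example 4.1.** Let $C=\operatorname{diag}(1,2,3,4)$, and let $A_0X$ and $A_1X$ be the normalized multiples of $X_1+X_4/2$ and $X_2/\sqrt2+X_3/\sqrt3$. Then $\sigma_0=\frac12(\delta_1+\delta_4)$ and $\sigma_1=\frac12(\delta_2+\delta_3)$. For every detector, the two sensors have the same EIG and the same NSD. For an informative detector, neither experiment is sufficient for the other.

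Since $\lambda\mapsto\lambda/(\lambda+t)$ is concave, $F_0\le F_1$. By Theorem 3.1, the second sensor is at least as good for every $p$ and every detector. By Lemma 3.12, it is strictly better for $U_2$ under unit Gaussian noise. The weak preference holds whenever $\sigma_0$ is a mean-preserving spread of $\sigma_1$.

**Example 4.2.** On the $d$-dimensional torus let $C=(I-\Delta)^{-\alpha}$ with $\alpha>d/2$. For $\epsilon>0$, let $A_\epsilon X$ be the normalized local average $(e^{\epsilon\Delta}X)(x_0)$. If $\epsilon<\epsilon'$, then $d\sigma_{\epsilon'}/d\sigma_\epsilon$ is an increasing function of $\lambda$, so $F_\epsilon\le F_{\epsilon'}$. With the same detector applied to the normalized reading, the EIG does not depend on $\epsilon$, while every $U_p$ is nondecreasing in the averaging width.

## 5 Conclusions

For Gaussian priors and finitely many linear readings, the Wasserstein information criteria see the unobserved part of the prior exactly through the profile. The profile orders sensors simultaneously for all $p$ and all likelihoods. Approximating it reduces an infinite-dimensional, non-Gaussian transport problem to one of dimension $O(r\log^2(1/\varepsilon))$, and in the worst case no subspace of smaller order suffices.

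Three questions remain open.

- For $p<2$, Corollary 3.5 determines the leading constant only up to the factor $4/p^2$.
- The converse part of Theorem 3.1 uses a nuisance parameter, and we do not know whether it can be omitted.
- Our proofs need the unobserved part of the prior to be Gaussian. It is not clear what should replace the profile for heavy-tailed or edge-preserving priors.
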